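# Asymptotically Tight Approximability of the Energy–Time Trade-off in Directed Transportation Networks with Uniform Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leib, Fritzler and Leithäuser approximate the energy-minimal Pareto point of their Modal Split Problem within a factor 2 in both energy and travel time. They assume uniform demand, one public mode with ample capacity and budget, and unit edge lengths. We determine how far this result extends to lengths in $\{1,\dots,W\}$. Unless P = NP, the best energy factor that can be combined in polynomial time with a travel time factor $\sigma\ge2$ is $\Theta(1+W/\sigma)$. It is $(1+o(1))W/\sigma$ when $\sigma$ and $W/\sigma$ tend to infinity. In particular, no pair of constant factors is achievable for general lengths. The lower bound also applies to unit lengths, where it excludes every energy factor below $9/8$ at travel time factor 2. It holds on instances whose minimal energy consumption is known explicitly.

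## 1 Introduction

A public transport network saves energy by bundling passengers on few connections, and the passengers pay for this with detours. Leib, Fritzler and Leithäuser [1] model this conflict on directed graphs as the Modal Split Problem (MSP). They show that it is inapproximable when the budget is tight and demands are large. They also identify an approximable case, with one passenger between any two nodes, one public mode with ample capacity and budget, and unit edge lengths. Here two shortest path arborescences come within a factor 2 of the energy-minimal Pareto point in both objectives [1, Corollary 3.7]. This adapts an argument of Wong [2]. We ask whether unit lengths are necessary, and how much energy can be saved by accepting slower journeys.

Earlier work suggests that lengths should not matter. For arbitrary lengths, the routing costs alone are minimized by using every edge. Minimizing energy alone is the minimum strongly connected spanning subgraph problem. That problem is APX-hard [3], but it has a 2-approximation [4], and a 3/2-approximation for unit lengths [5]; see [6] for recent progress on these ratios. In undirected graphs, shallow-light trees give constant factors in both objectives for all lengths [7, 8]. Directed design with a separate distance bound for each pair is much harder, see e.g. [9, 10, 11], but such bounds are more demanding than a bound on total travel time. For the instances considered here, we know of no earlier lower bound on the energy factor beyond the one inherited from strong connectivity.

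We show that lengths do matter. Let $\alpha^*(\sigma,W)$ be the infimum of the energy factors achievable in polynomial time, together with travel time factor $\sigma$, on these instances with lengths in $\{1,\dots,W\}$. If P ≠ NP, then for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$
1+\frac{\max\{W-1,\,1/2\}}{\sigma+2}\;\le\;\alpha^*(\sigma,W)\;\le\;C_\varepsilon+\frac{(1+\varepsilon)W}{\sigma-14}.
$$

The lower bound holds for all $\sigma\ge1$, and the upper bound for all $\sigma\ge16$. When both factors are large, their optimal product is therefore asymptotically $W$.

Section 2 recalls the model and reduces it to a question about subgraphs. Section 3 proves the lower bound. It nests a covering problem along a tree with geometrically scaled costs, an idea that Halperin and Krauthgamer [12] used for Steiner problems. Much stronger hardness for directed Steiner trees, including partial coverage, is now known; see [13] and the concurrent work cited there. Those results do not directly give our bound, since in the MSP every auxiliary node must be served and contributes to both objectives. Section 4 gives the matching algorithm. It also shows that for unit lengths the energy factor 2 can be lowered to $3/2+O(1/\sigma)$ when a travel time target is supplied.

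## 2 Model

We use the MSP of [1] with private transport as mode 0 and one public mode. Let $G=(V,E,w)$ be a strongly connected directed graph with $n\ge3$ nodes and lengths $w:E\to\{1,\dots,W\}$. The demand is $D(u,v)=1$ for all $u\ne v$.

A *solution* $X$ routes each demand by a possibly fractional flow and installs $L(e)\in\mathbb N$ vehicles on each edge, subject to the budget constraint $c_1\sum_e w(e)L(e)\le B$. Of the total flow $F(e)$, a part $F^0(e)$ travels privately. The rest must fit into the vehicles, i.e. $F(e)-F^0(e)\le k_1L(e)$. We scale the energy consumption and travel time of the public mode to $\eta_1=\tau_1=1$. Total energy and total travel time are then

$$
\mathrm H(X)=\sum_e w(e)\big(\eta_0F^0(e)+L(e)\big),\qquad
\mathrm T(X)=\sum_e w(e)\big(\tau_0F^0(e)+F(e)-F^0(e)\big).
$$

We call the instance *$W$-uniform* if $k_1\ge(n-1)^2$, $c_1\le1$, $B\ge w(E)$, $\eta_0>1$ and $\tau_0\ge0$. For $W=1$ these are the instances of [1, Corollary 3.7].

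Let $\mathrm H^*$ be the minimal energy, and let $\mathrm T^{\mathrm H^*}$ be the minimal travel time among solutions of energy $\mathrm H^*$. For fixed $W$ and fixed rational $\alpha,\sigma\ge1$ we study the following task.

> **$(\alpha,\sigma)$-Approximation**
>
> *Instance:* A $W$-uniform instance of MSP.
>
> *Task:* Find a solution $X$ with $\mathrm H(X)\le\alpha \mathrm H^*$ and $\mathrm T(X)\le\sigma \mathrm T^{\mathrm H^*}$.

Thus $\alpha^*(\sigma,W)$ is the infimum of all $\alpha$ for which this task is solvable in polynomial time.

A *network* is a set $S\subseteq E$ for which $(V,S)$ is strongly connected. Its distances are denoted by $\operatorname{dist}_S$, and its *routing costs* are $R(S)=\sum_{u,v}\operatorname{dist}_S(u,v)$. Installing one vehicle on each edge of $S$ and routing along shortest paths gives a feasible solution with $\mathrm H=w(S)$ and $\mathrm T=R(S)$.

For the converse we use the theorem of Edmonds [14]. Suppose $x\in\mathbb R_{\ge0}^E$ has total value at least 1 on the edges entering each nonempty subset of $V\setminus\{z\}$. Then for all costs $c\ge0$, a cheapest spanning arborescence rooted at $z$ costs at most $\sum_e c_ex_e$, and it can be found in polynomial time. Reversing all edges gives the same statement for anti-arborescences, whose edges point towards the root.

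**Lemma 2.1.** *For every solution $X$ of a $W$-uniform instance there is a network $S$ with $w(S)\le \mathrm H(X)$ and $R(S)\le \mathrm T(X)+Wn\,\mathrm H(X)$. Moreover,*

$$
\mathrm H^*=\min_S w(S),\qquad \mathrm T^{\mathrm H^*}=\min\{R(S)\mid w(S)=\mathrm H^*\}.
$$

*Proof.* Let $S_0=\{e\mid L(e)\ge1\}$ and $P=\sum_e w(e)F^0(e)$. Then $\mathrm H(X)\ge w(S_0)+\eta_0P$.

Set $x_e=1$ on $S_0$ and $x_e=F(e)/(n-1)$ elsewhere. At least $n-1$ passengers cross each cut in each direction, so $x$ satisfies the cut conditions. Use costs 0 on $S_0$ and $w$ elsewhere. We obtain an arborescence and an anti-arborescence with a common root, each of cost at most $P/(n-1)$. Adding both to $S_0$ gives a network $S$ with $w(S)\le w(S_0)+P$.

Decompose the flows into paths and cycles. The paths not contained in $S_0$ carry at most $P$ units in total, and distances in $S$ are at most $W(n-1)$. Hence $\sum_e w(e)F(e)\ge R(S)-W(n-1)P$. Since $\mathrm T(X)\ge\sum_e w(e)F(e)-P$, we get

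$$
w(S)+(\eta_0-1)P\le \mathrm H(X),\qquad R(S)\le \mathrm T(X)+WnP.
$$

As $P\le \mathrm H(X)$, the first claim and the formula for $\mathrm H^*$ follow. If $\mathrm H(X)=\mathrm H^*$, then $P=0$, which gives the formula for $\mathrm T^{\mathrm H^*}$. ∎

## 3 Complexity Analysis

Our reduction starts from a covering problem with a large gap. In a yes-instance, a $1/k$ fraction of the literals meets all clauses. In a no-instance, even nearly all literals miss a constant fraction of them.

> **$(k,\delta,\zeta)$-Literal Cover**
>
> *Instance:* $p$ variables with $k$ literals each, and a list of $N$ clauses, each a nonempty set of literals.
>
> *Question:* Which of the following holds, given that one does?
>
> YES: Some *assignment*, i.e. a choice of one literal per variable, meets every clause.
>
> NO: Every set of at most $(1-\delta)kp$ literals misses at least $\zeta N$ clauses.

The next lemma is a variant of the long code reduction for hypergraph vertex cover by Dinur, Guruswami, Khot and Regev [15]. Its proof is short because our clauses may be wide.

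We reduce from Label Cover. An instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling $\omega$ satisfies $e=(u,v)$ if $\pi_e(\omega_u)=\omega_v$. For every $s>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than an $s$ fraction of the edges [16, 17].

**Lemma 3.1.** *For all $k\ge2$ and $\delta\in(0,1)$ there is $\zeta>0$ such that $(k,\delta,\zeta)$-Literal Cover is NP-hard, even if $p$ and $N$ are required to exceed any given constant.*

*Proof.* Put $t=k\ln(2/\delta)$ and take a Label Cover instance with $s\le\delta^2/(8t^2)$. Taking disjoint copies makes it as large as we like.

For each left node $u$ and each function $g:\Sigma\to[k]$, create a variable with literals $(u,g,c)$, $c\in[k]$. A label $\omega$ for $u$ *selects* the literals $(u,g,g(\omega))$. For a set $Z$ of literals at $u$, let $A(Z)$ be the set of labels that select no literal of $Z$.

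A *wedge* is an ordered pair of edges $e=(u,v)$ and $e'=(u',v)$, possibly equal. For each wedge, and all nonempty literal sets $Z$ at $u$ and $Z'$ at $u'$ with

$$
\pi_e(A(Z))\cap\pi_{e'}(A(Z'))=\emptyset, \tag{1}
$$

create the clause $Z\cup Z'$. A wedge yields at least one clause, by taking all literals, and at most $K:=4^{k^{|\Sigma|+1}}$ clauses.

Suppose a labeling $\omega$ satisfies all edges. The literals it selects form an assignment. If they missed a clause $Z\cup Z'$, then $\omega_u\in A(Z)$ and $\omega_{u'}\in A(Z')$. Both labels project to $\omega_v$, contradicting (1).

Now suppose no labeling satisfies more than an $s$ fraction. Take any set of at most a $1-\delta$ fraction of the literals, and let $Z_u$ consist of the literals at $u$ outside this set. Call $u$ *good* if $Z_u$ contains at least a $\delta/2$ fraction of the literals at $u$. At least a $\delta/2$ fraction of the left nodes are good. By biregularity and the Cauchy–Schwarz inequality, both left ends are good in at least a $\delta^2/4$ fraction of the wedges.

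Every $(u,g,c)\in Z_u$ has $c\notin g(A(Z_u))$. For good $u$ this gives $\delta/2\le(1-1/k)^{|A(Z_u)|}$, and so $|A(Z_u)|\le t$.

Label each left node $u$ by a random element of $A(Z_u)$. Label each right node $v$ by choosing a random edge $e'=(u',v)$ and projecting an independent random element of $A(Z_{u'})$. Use an arbitrary label whenever a set is empty. Let $f$ be the fraction of wedges that have good ends and violate (1) for $(Z_u,Z_{u'})$. The expected fraction of satisfied edges is at least $f/t^2$, so $f\le\delta^2/8$.

Hence at least a $\delta^2/8$ fraction of the wedges yield a missed clause $Z_u\cup Z_{u'}$. We can take $\zeta=\delta^2/(8K)$. ∎

From now on let

$$
\lambda:=\max\{W-1,\,1/2\}.
$$

Literals will be represented by a gadget that is cheap to serve in one direction and more expensive to traverse in the other.

**Definition 3.2 (Ramp).** A *ramp* of even size $\ell$ has nodes $r_0,\dots,r_\ell$, with *foot* $r_0$ and *head* $r_\ell$. It has *down edges* $(r_j,r_{j-1})$ of length 1 for $j=1,\dots,\ell$. If $W\ge2$, its *up edges* are $(r_{j-1},r_j)$, of length $W$. If $W=1$, they are $(r_{2j-2},r_{2j})$ for $j=1,\dots,\ell/2$, of length 1. Inner nodes have no other edges. A ramp is *open* in a network that contains all its up edges.

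A path inside the ramp from foot to head needs every up edge. Moreover,

$$
\text{a network has weight at least }\ell\text{ on a ramp, and at least }(1+\lambda)\ell\text{ on an open ramp.} \tag{2}
$$

Indeed, for $W\ge2$ each of the $\ell-1$ inner nodes needs an outgoing edge, and one further edge must enter the set of inner nodes. The up edges together weigh $W\ell$. For $W=1$ the nodes of odd index force all down edges, and the up edges weigh another $\ell/2$.

**Theorem 3.3.** *Fix an integer $W\ge1$ and rationals $\sigma\ge1$ and $1\le\alpha<1+\lambda/(\sigma+2)$. Given a $W$-uniform instance, the value $\mathrm H^*$ and a number $a$, it is NP-hard to distinguish between the following cases:*

*a) $\mathrm T^{\mathrm H^*}\le a$.*

*b) No solution $X$ has $\mathrm H(X)\le\alpha \mathrm H^*$ and $\mathrm T(X)\le\sigma a$.*

*This holds even if all lengths lie in $\{1,W\}$, and for any fixed $\eta_0>1$ and $\tau_0\ge0$.*

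*Proof.* Choose $k\ge2$ and $\delta\in(0,1/5)$ with

$$
\frac{\sigma+2+\lambda(1-5\delta)}{\sigma+2+2\lambda/k}>\alpha, \tag{3}
$$

and take $\zeta$ from Lemma 3.1. Then choose an integer $h$ with

$$
\frac{h+2}{h-1}<1+\delta,\qquad \lceil\sqrt h\,\rceil+h^2(1-\zeta)^{\lceil\sqrt h\,\rceil}\le\delta h. \tag{4}
$$

All these numbers are constants. Let an instance of Literal Cover be given, and put $\nu=\min\{p,N\}$. Asymptotic notation refers to $\nu\to\infty$, and we may assume that $\nu$ is sufficiently large. Write $\sigma=\sigma_1/\sigma_2$ with positive integers $\sigma_1,\sigma_2$, and set

$$
\ell_i=2\sigma_2N^{h+2-i}\ \ (1\le i\le h),\qquad Q=2\sigma_1hkpN,\qquad \mu=QN^h,\qquad \Lambda=\lceil\mu/\sqrt\nu\,\rceil.
$$

Then $\ell_i=o(\Lambda)$, $Q=o(\Lambda)$ and $\Lambda=o(\mu)$.

**Construction.** A *link* from one node to another is a directed path of two unit edges through a new node. We first build the *inbound half*.

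1. Its *junctions* are the nodes of a complete $N$-ary tree of height $h$ with root $z$. The children of each junction correspond to the $N$ clauses. The tree edges are not edges of $G$.
2. The *bypass* is a directed path of $h\Lambda$ unit edges ending in $z$. Its *$i$-th entry* is the node $i\Lambda$ edges before $z$.
3. For $i=1,\dots,h$, each junction $y$ of depth $i-1$ has a *block* of level $i$. The block contains one ramp of size $\ell_i$ for each literal. The $k$ ramps of a variable share their head.
4. In the block of $y$, each head has a link to $y$. Each child of $y$ has links to the feet of the literals in its clause. Each foot has a link from $z$ and a link to the $i$-th entry of the bypass.

The *outbound half* is a copy with all edges reversed, sharing only $z$ with the inbound half. For each leaf junction $y$, add a *town*, which is a directed path of unit edges from the outbound copy of $y$ to $y$. It has $Q$ inner nodes, the *town nodes*. Finally set $k_1=n^2$, $c_1=1$, $B=w(E)$ and

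$$
a=(h+2)\,n\mu\Lambda/\sigma.
$$

The instance has polynomial size and $\mu$ town nodes. In either half, the ramps of level $i$ have total size $N^{i-1}kp\,\ell_i=\mu/(\sigma h)$. All nodes other than town nodes and inner ramp nodes number $O(pN^h+\Lambda)=o(\mu)$.

**Minimal energy.** Every network contains all links, all towns and both bypasses. An inbound head can be reached from $z$ only by traversing one of its ramps from foot to head. Hence each variable has an open ramp in each block, and by symmetry the same holds in the outbound half.

Conversely, fix an assignment. In every block take the up edges of its literals and the down edges of all other literals. If $W=1$, take all down edges. Add the links, towns and bypasses.

In the inbound half, each foot is reached from $z$ and returns through the bypass. Each head is reached through its open ramp and supplies its junction and its other ramps. Each junction other than $z$ leads to a foot, as clauses are nonempty. The reversed statements hold in the outbound half, and the towns join the leaves. We thus obtain a network.

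This network attains (2) on every ramp and has exactly one open ramp per variable in each block. It therefore has minimal weight, and

$$
\mathrm H^*=\frac{\mu}{\sigma}\Big(\sigma+2+\frac{2\lambda}{k}+o(1)\Big). \tag{5}
$$

In particular, the reduction can compute $\mathrm H^*$ exactly.

**Yes-instances.** Let $S$ be the network of an assignment that meets every clause. Every inbound junction other than $z$ reaches its parent through an open ramp, and so reaches $z$ within distance $o(\Lambda)$. The reversed statement holds in the outbound half. The round trip $\operatorname{dist}_S(v,z)+\operatorname{dist}_S(z,v)$ is therefore

- $o(\Lambda)$ for a town node;
- at most $i\Lambda+o(\Lambda)$ for an inner ramp node of level $i$, which needs a bypass in at most one direction;
- $O(\Lambda)$ for each of the remaining $o(\mu)$ nodes.

Routing all passengers through $z$ gives

$$
\mathrm T^{\mathrm H^*}\le R(S)\le n\Big(2\sum_{i=1}^h\frac{\mu}{\sigma h}\,i\Lambda+o(\mu\Lambda)\Big)=(h+1+o(1))\frac{n\mu\Lambda}{\sigma}\le a.
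$$

**No-instances.** Suppose some solution violates b). Lemma 2.1 yields a network $S$ with

$$
w(S)\le\alpha \mathrm H^*,\qquad R(S)\le\sigma a+O(\mu^2)=(h+2+o(1))\,n\mu\Lambda. \tag{6}
$$

Consider the inbound half. Call a block *full* if more than a $1-\delta$ fraction of its ramps are open. Call a junction other than $z$ *blocked* if no literal of its clause has an open ramp in the block of its parent. If the block of $y$ is not full, then at least a $\zeta$ fraction of the children of $y$ are blocked.

Choose a uniformly random branch $z=y_0,y_1,\dots,y_h$ of the tree. Let $J$ be the largest index for which $y_J$ is blocked, with $J=0$ if there is none. Put $\xi=\mathbb E[J]/h$, and define $\xi'$ in the same way for the outbound half. We show that large values of $\xi+\xi'$ cost time, while small values cost energy.

*Time.* If $J\ge1$, a path from $y_h$ to $z$ cannot pass from $y_J$ through a ramp to $y_{J-1}$. It must enter the bypass from a block of level at least $J$. Thus $\operatorname{dist}_S(y_h,z)\ge J\Lambda$, and

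$$
\sum_{u\text{ town node}}\big(\operatorname{dist}_S(u,z)+\operatorname{dist}_S(z,u)\big)\ge(\xi+\xi')\,h\mu\Lambda.
$$

Without visiting $z$, a town node $u$ can reach only its own town, the inbound bypass, and the junctions, links and blocks along its branch. The block of level 1 has at most $\mu/(\sigma h)\le n/h$ inner ramp nodes, and all the rest amounts to $o(\mu)$ nodes. So for at least $(1-1/h-o(1))n$ nodes $v$, we have $\operatorname{dist}_S(u,v)=\operatorname{dist}_S(u,z)+\operatorname{dist}_S(z,v)$. The symmetric statement holds for trips ending at a town node.

Count the part before $z$ of such trips starting in a town, and the part after $z$ of such trips ending in a town. This gives

$$
R(S)\ge(h-1-o(1))(\xi+\xi')\,n\mu\Lambda.
$$

By (4) and (6),

$$
\xi+\xi'\le1+\delta. \tag{7}
$$

*Energy.* Let $Y$ be the number of blocks on the branch that have level greater than $J$ and are not full. Put $r=\lceil\sqrt h\,\rceil$. If $Y\ge r$, then for some $j\in\{0,\dots,h-1\}$ the following event occurs: the branch meets at least $r$ non-full blocks of level greater than $j$, and it continues to an unblocked child at each of the first $r$ of them.

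Revealing the branch from the root shows that, for fixed $j$, this event has probability at most $(1-\zeta)^r$. Hence $\mathbb E[Y]\le r+h^2(1-\zeta)^r\le\delta h$.

The branch contains at least $h-J-Y$ full blocks, and its block on each level is uniformly distributed. Averaged over the levels, the fraction of full blocks is therefore at least $1-\xi-\delta$. The fraction of open ramps is then at least $1-\xi-2\delta$. All levels have the same total ramp size, so (2) and (7) give

$$
w(S)\ge\mu+\frac{\mu}{\sigma}\big(2+\lambda(2-\xi-\xi'-4\delta)\big)\ge\frac{\mu}{\sigma}\big(\sigma+2+\lambda(1-5\delta)\big).
$$

By (3) and (5) this exceeds $\alpha \mathrm H^*$, contradicting (6). ∎

An $(\alpha,\sigma)$-approximation has travel time at most $\sigma a$ in case a), and greater than $\sigma a$ in case b). This yields our lower bound.

**Corollary 3.4.** *Unless P = NP, we have $\alpha^*(\sigma,W)\ge1+\lambda/(\sigma+2)$ for all $\sigma\ge1$ and $W\ge1$. In particular, $\alpha^*(2,1)\ge9/8$, and no fixed pair $(\alpha,\sigma)$ is achievable for every $W$.*

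## 4 Approximability of the Energy-Minimal Pareto Point

Two shortest path arborescences at a suitable node have routing costs at most $2R(E)$ [1, Lemma 3.5]. They weigh at most $2W(n-1)\le2W\mathrm H^*$, so

$$
\alpha^*(2,W)\le2W. \tag{8}
$$

To match Corollary 3.4, we can afford only about $n/\sigma$ additional edges of length $W$. Our analysis spends them on the nodes that lie farthest from a hub in an unknown reference network. We begin with a standard tree cutting step, of the kind used for shallow-light trees [7].

**Lemma 4.1.** *Let $A$ be a forest of anti-arborescences and let $r>0$. In polynomial time one can find a set $Y$ of at most $w(A)/r$ nodes such that every node reaches $Y$ or a root along $A$ within length $r$.*

*Proof.* Process the non-root nodes from the leaves upwards. Add $v$ to $Y$ if some path in $A$ ends with the edge leaving $v$, has length greater than $r$, and contains no node chosen so far. The distance claim follows from this rule. Every edge of such a path has a tail whose first node in $Y$ along $A$ is $v$. The paths of different chosen nodes are therefore edge-disjoint, which gives the size bound. ∎

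The next lemma bounds the number of remote nodes. Markov's inequality alone would lose a constant factor here.

**Lemma 4.2.** *Let $S$ be a network, let $\bar d=R(S)/n^2$ and let $\gamma\in(0,1)$. There are a node $z$ and integers $t,t'\in[0,w(S)]$ such that*

*a) $\sum_v\big(\operatorname{dist}_S(v,z)+\operatorname{dist}_S(z,v)\big)\le2n\bar d$,*

*b) $|\{v\mid\operatorname{dist}_S(v,z)>t\}|+|\{v\mid\operatorname{dist}_S(z,v)>t'\}|\le\gamma n$,*

*c) $t+t'\le(1/\gamma+8)\bar d$.*

*Proof.* The sum in a) has average $2n\bar d$ over all $z$, so some $z$ satisfies a). Write $\operatorname{rt}(v)$ for its summands. Put $g=\lfloor\gamma n\rfloor+1\le n$ and $x=g/n>\gamma$.

Sort the distances to $z$ as $t_1\ge\dots\ge t_n$, and the distances from $z$ as $t'_1\ge\dots\ge t'_n$. Each pair $(t_i,t'_{g+1-i})$ with $1\le i\le g$ satisfies b), since $(i-1)+(g-i)\le\gamma n$. Let $O$ be the set of at most $2g$ nodes that occur in the first $g$ positions of either order. One of these pairs has $t+t'\le\operatorname{rt}(O)/g$, where $\operatorname{rt}(O)=\sum_{v\in O}\operatorname{rt}(v)$.

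If $x\ge1/8$, then $\operatorname{rt}(O)/g\le2\bar d/x\le(1/x+8)\bar d$. Otherwise, sum the inequality

$$
\operatorname{rt}(v)\le\operatorname{dist}_S(v,u)+\operatorname{dist}_S(u,v)+\operatorname{rt}(u)
$$

over all $v\in O$ and $u\notin O$. This gives $(n-2g)\operatorname{rt}(O)\le n^2\bar d+4gn\bar d$, and so

$$
\frac{\operatorname{rt}(O)}{g}\le\Big(\frac1x+\frac6{1-2x}\Big)\bar d\le\Big(\frac1x+8\Big)\bar d.
$$

In both cases c) follows from $x>\gamma$. ∎

We now connect all nodes to the hub through a few collection points. Fix a radius $r>0$. For a nonempty set $\Phi\subseteq V$, let

$$
U(\Phi)=\{v\mid\operatorname{dist}_E(v,\Phi)\le r\}.
$$

A *$\Phi$-forest* gives each node of $U(\Phi)\setminus\Phi$ one outgoing edge into $U(\Phi)$, without creating a cycle. Shortest paths to $\Phi$ show that one exists. Define

$$
f(\Phi)=W\,|V\setminus U(\Phi)|+\min\{w(A)\mid A\text{ is a }\Phi\text{-forest}\}.
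$$

This value is computed by contracting $\Phi$ and finding a cheapest anti-arborescence.

> **Algorithm 1: Connection to a Hub**
>
> *Input:* A hub $z$, numbers $t\ge0$ and $r,\varepsilon>0$, and a number of rounds $j$.
>
> 1. Set $\Phi=\{z\}$. Repeat $j$ times: among the nodes $\varphi$ with $\operatorname{dist}_E(\varphi,z)\le t$, add one that minimizes $f(\Phi\cup\{\varphi\})$. Nodes may be chosen again.
> 2. Take a cheapest $\Phi$-forest $A$, and add a shortest path to $z$ from each node of $\Phi$.
> 3. Apply Lemma 4.1 to $A$ with length $r/\varepsilon$. Add a shortest path to $\Phi$ from each resulting node.
> 4. For each node outside $U(\Phi)$, add the first edge of a shortest path to $z$.
>
> *Output:* The set $S^-$ of all chosen edges.

**Lemma 4.3.** *Let $S$ be a network and $\kappa$ a positive integer. Write $q(s)=|\{v\mid\operatorname{dist}_S(v,z)>s\}|$. For some $j\le\kappa n$, the output of Algorithm 1 satisfies*

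$$
\operatorname{dist}_{S^-}(v,z)\le\operatorname{dist}_E(v,z)+t+r+r/\varepsilon\quad\text{for all }v,
$$

$$
w(S^-)\le(1+\varepsilon)\big(w(S)+Wq(t)+e^{-\kappa}Wq(r)\big)+\kappa t\big(w(S)/r+1\big).
$$

*Proof.* A node $v$ reaches $U(\Phi)$ within length $\operatorname{dist}_E(v,z)$. From there it reaches $\Phi$ within $r/\varepsilon+r$, and then $z$ within $t$. This proves the distance bound for every $j$. Step 3 adds weight at most $\varepsilon w(A)$, so

$$
w(S^-)\le(1+\varepsilon)f(\Phi)+jt. \tag{9}
$$

We bound $f$ in the manner of the greedy analysis for maximum coverage. Let $A^*$ be a shortest path anti-arborescence of $S$ rooted at $z$.

For the initial value, give the nodes with $\operatorname{dist}_S(v,z)\le r$ their edges in $A^*$. Give every other node of $U(\{z\})$ the first edge of a shortest path to $z$. This is a $\{z\}$-forest, and it shows that

$$
f(\{z\})\le w(S)+Wq(r). \tag{10}
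$$

Next, restrict $A^*$ to the nodes with $\operatorname{dist}_S(v,z)\le t$, and apply Lemma 4.1 with length $r$. Assign each of these nodes to the first node $\varphi$ of $Y\cup\{z\}$ on its path to $z$. This partitions them into $b$ pieces $P_\varphi$, where $b\le\min\{n,\,w(S)/r+1\}$. Each such $\varphi$ is eligible in Step 1, and $P_\varphi\subseteq U(\{\varphi\})$. Let $A^*_\varphi$ be the set of edges of $A^*$ inside $P_\varphi$.

Consider any current set $\Phi$ and a cheapest $\Phi$-forest. Let $c(v)$ be 0 on $\Phi$, the length of the forest edge leaving $v$ on $U(\Phi)\setminus\Phi$, and $W$ outside $U(\Phi)$. Then $c(V)=f(\Phi)$ and $c\le W$. For a piece $P_\varphi$, build a $(\Phi\cup\{\varphi\})$-forest by giving edges to the non-root nodes as follows.

- Nodes of $P_\varphi$ take their edges in $A^*_\varphi$.
- The other nodes of $U(\Phi)$ keep their edges.
- The remaining nodes of $U(\{\varphi\})$ take the first edge of a shortest path to $\varphi$.

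No edge leads from one of these three classes to a later one, and no class contains a cycle. The result is therefore a forest. Nodes of the third class previously paid $W$, so

$$
f(\Phi\cup\{\varphi\})\le f(\Phi)-c(P_\varphi)+w(A^*_\varphi).
$$

The pieces omit only $q(t)$ nodes. Hence

$$
\sum_\varphi\big(c(P_\varphi)-w(A^*_\varphi)\big)\ge f(\Phi)-Wq(t)-w(S).
$$

After one greedy round, the excess $f(\Phi)-Wq(t)-w(S)$ is thus at most $1-1/b$ times its previous value. By (10), it is at most $e^{-\kappa}Wq(r)$ after $j=\kappa b$ rounds. Substituting into (9) completes the proof. ∎

**Theorem 4.4.** *For every $\varepsilon_0>0$ there is a constant $C$ such that the following holds for all $W\ge1$ and all rational $\sigma\ge16$. Given a $W$-uniform instance, one can compute, in time polynomial in the input size and $W$,*

*a) a list of networks that contains, for every network $S$, a network $S'$ with*

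$$
w(S')\le C\,w(S)+\frac{(1+\varepsilon_0)Wn}{\sigma-14},\qquad R(S')\le\sigma R(S);
$$

*b) an $(\alpha,\sigma)$-approximation with $\alpha=2C+(1+\varepsilon_0)W/(\sigma-14)$.*

*Proof.* a) Choose a rational $\varepsilon\in(0,1/8]$ with $(1+\varepsilon)^2(1+4\varepsilon)\le1+\varepsilon_0$. Put

$$
\gamma=\frac{1+4\varepsilon}{\sigma-14}<1,\qquad \kappa=\lceil\ln(2/\varepsilon^3)\rceil.
$$

Given $S$, take $\bar d,z,t,t'$ from Lemma 4.2. Set $\Delta=(1/\gamma+8)\bar d$ and $r=\varepsilon^2\Delta$. Apply Lemma 4.3 to $G$ with threshold $t$, and to the reversed graph with threshold $t'$. The two outputs together form a network $S'$ in $G$.

Routing through $z$ and using Lemma 4.2 a) and c), we obtain

$$
R(S')\le n^2\big(2\bar d+\Delta+2r+2r/\varepsilon\big)\le R(S)\big(2+(1+4\varepsilon)(1/\gamma+8)\big)\le\sigma R(S).
$$

For the weight, the two terms $q(t)$ and $q(t')$ from the two directions sum to at most $\gamma n$. By Lemma 4.2 a), the two terms $q(r)$ sum to at most $2n\bar d/r\le2\gamma n/\varepsilon^2$. After multiplication by $e^{-\kappa}$, this is at most $\varepsilon\gamma n$. Also $(t+t')/r\le\varepsilon^{-2}$ and $t+t'\le2w(S)$. Therefore

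$$
w(S')\le(1+\varepsilon)\big(2w(S)+(1+\varepsilon)\gamma Wn\big)+\kappa(\varepsilon^{-2}+2)\,w(S).
$$

This is the required bound, with $C=3+\kappa(\varepsilon^{-2}+2)$.

The computation depends on $S$ only through $z$, the integers $t,t'\le Wn^2$ and $R(S)\le Wn^3$, and two round numbers of at most $\kappa n$. Trying all possibilities produces the list.

b) The union of a cheapest arborescence and a cheapest anti-arborescence at any root has a weight $\tilde{\mathrm H}\in[\mathrm H^*,2\mathrm H^*]$, see [4]. Among the listed networks of weight at most $C\tilde{\mathrm H}+(1+\varepsilon)^2\gamma Wn$, return one with minimal routing costs. By a) and Lemma 2.1, these costs are at most $\sigma \mathrm T^{\mathrm H^*}$. The energy bound follows from $n\le \mathrm H^*$. ∎

Together with Section 3, this determines the trade-off.

**Corollary 4.5.** *Assume P ≠ NP. Then $\alpha^*(\sigma,W)=\Theta(1+W/\sigma)$, uniformly for $\sigma\ge2$ and $W\ge1$. If $\sigma\to\infty$ and $W/\sigma\to\infty$, then*

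$$
\sigma\cdot\alpha^*(\sigma,W)=(1+o(1))\,W.
$$

*Proof.* Since $\lambda\ge W/2$ and $\sigma+2\le2\sigma$, Corollary 3.4 gives $\alpha^*\ge1+W/(4\sigma)$. For $\sigma\le28$, inequality (8) gives $\alpha^*\le56W/\sigma$. For $\sigma\ge28$, Theorem 4.4 with $\varepsilon_0=1$ gives $\alpha^*\le2C+4W/\sigma$.

In the stated limit, the lower bound of Corollary 3.4 is $(1-o(1))W/\sigma$. The upper bound of Theorem 4.4 is $(1+\varepsilon_0+o(1))W/\sigma$ for every fixed $\varepsilon_0>0$. ∎

For unit lengths the constant $C$ dominates this bound, and a direct argument does better. It needs a travel time target as part of the input, as does the search problem (MSP) in [1].

**Theorem 4.6.** *Suppose the unweighted minimum strongly connected spanning subgraph problem has a polynomial time $\rho$-approximation with $\rho\le2$; by [5] one may take $\rho=3/2$. Let $\sigma>8$. Given a 1-uniform instance and a number $a\ge \mathrm T^{\mathrm H^*}$, one can compute in polynomial time a solution $X$ with*

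$$
\mathrm H(X)\le\Big(\rho+\frac{40}{\sigma-8}\Big)\mathrm H^*,\qquad \mathrm T(X)\le\sigma a.
$$

*Proof.* Let $S$ be a network with $|S|=\mathrm H^*$ and $R(S)\le a$. Put $\varepsilon=8/(\sigma-8)$, $d=a/n^2\ge2/3$ and $t=\lceil2d/\varepsilon\rceil$. Take $z$ as in Lemma 4.2 a).

Let $U$ and $U^*$ be the sets of nodes whose round trip to $z$ has length at most $t$ in $G$ and in $S$, respectively. Then $U^*\subseteq U$ and $|V\setminus U^*|\le2nd/t\le\varepsilon n$. Both $G[U]$ and $S[U^*]$ are strongly connected, because each node on a closed walk through $z$ has a round trip no longer than that walk.

To *attach* a node, add the first edge of a shortest path in $G$ from it to $z$, and the last edge of a shortest path from $z$ to it. Attaching the nodes of $U\setminus U^*$ extends $S[U^*]$ to a strongly connected spanning subgraph of $G[U]$. Now run the $\rho$-approximation on $G[U]$, obtaining an edge set $A$, and attach the nodes of $V\setminus U$. The number of edges used is at most

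$$
\rho\big(|S|+2|U\setminus U^*|\big)+2|V\setminus U|\le\rho|S|+4\varepsilon n.
$$

Choose an anti-arborescence in $A$ that spans $U$ and is rooted at $z$. Group its nodes by depth modulo $t$. For the class with the smallest total distance to $z$ in $G$, add a shortest path to $z$ from each of its nodes. Do the same in the reverse direction. This adds at most $2nd/t\le\varepsilon n$ edges, for a total of at most $(\rho+5\varepsilon)\mathrm H^*$.

Each node $v$ now reaches $z$ within $\operatorname{dist}_E(v,z)+2t$, and symmetrically for trips from $z$. The routing costs are therefore at most

$$
n^2(2d+4t)\le(8+8/\varepsilon)a=\sigma a.
$$

We try every $z$ and return a smallest resulting network whose routing costs are at most $\sigma a$. ∎

Theorem 3.3 also applies when $a$ is supplied. For unit lengths, an energy surcharge of order $1/\sigma$ is thus unavoidable unless P = NP, even on instances where an energy-minimal network is known. The exact value of $\alpha^*(\sigma,W)$ for fixed parameters remains open. At the point considered in [1], we have shown that it lies between $9/8$ and $2$ unless P = NP.

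## Nomenclature

| Symbol | Meaning |
|---|---|
| $w$, $W$ | Edge lengths and their upper bound |
| $\mathrm H$, $\mathrm T$ | Total energy and total travel time |
| $\mathrm H^*$, $\mathrm T^{\mathrm H^*}$ | Coordinates of the energy-minimal Pareto point |
| $\alpha$, $\sigma$ | Approximation factors for energy and travel time |
| $\alpha^*(\sigma,W)$ | Infimum of the energy factors achievable in polynomial time |
| $R(S)$ | Routing costs of the network $S$ |
| $\lambda$ | Relative surcharge for opening a ramp, $\max\{W-1,1/2\}$ |
| $\mu$, $\Lambda$ | Number of town nodes and spacing of the bypass entries |
| $\Phi$, $U(\Phi)$ | Collection points and the nodes within distance $r$ of them |
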